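\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{De}{Definition}[section]
\newtheorem{assp}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{expl}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Lo}{\mathcal{L}^1}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{A sharp loss in the propagation of chaos for monotone McKean-Vlasov SFDEs with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Li and Yuan proved well-posedness and conditional propagation of chaos for McKean-Vlasov stochastic functional differential equations with common noise and Lipschitz diffusion coefficients. We study how far the Lipschitz condition can be relaxed. It is replaced by a joint monotonicity condition in the supremum norm, in which the diffusion carries a weight $\gamma$. We also assume continuity, boundedness on bounded sets, and coercivity and initial moments of order greater than two. For $\gamma>1$ the usual mean-square rate persists, while for every $\gamma<1$ uniqueness can fail. At $\gamma=1$, the standard condition for equations without memory or without interaction, the equation is well posed but the usual rate is false. In each dimension $d$ we construct an equation with bounded coefficients and bounded initial data whose $N$-particle mean-square error at time $T$ equals
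$$N^{-\alpha}\exp\Big((\alpha LT+o(1))\frac{\log N}{\log\log N}\Big),\qquad \alpha=\min\{1/2,2/d\},$$
where $L$ is the constant in front of the supremum norm. A mean-field stochastic Gronwall lemma shows that this is the worst case, including the constant $\alpha LT$, when coercivity and initial moments of all orders are available.
\end{abstract}

\section{Introduction}
This paper concerns McKean-Vlasov stochastic functional differential equations (MV-SFDEs) with common noise,
\begin{align}\label{mv}
\dd X(t)=f(X_t,\Lo(X(t)))\dd t+g(X_t,\Lo(X(t)))\dd B_t+g^0(X_t,\Lo(X(t)))\dd B^0_t .
\end{align}
Here $X_t=\{X(t+\theta):-\tau\le\theta\le0\}$ is the segment of $X$, and $\Lo$ denotes the law conditional on the common noise. Chen, Li and Yuan \cite{CLY} showed that \eqref{mv} is well posed and that its particle system converges at the rate $\varepsilon_N$ of Fournier and Guillin \cite{FG}. They allow a one-sided Lipschitz drift, but require $\sigma=(g,g^0)$ to be globally Lipschitz. The same requirement appears in the theory of path-distribution dependent equations in \cite{BRW,HRW}. Two lines of earlier work suggest that it can be dropped.

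The first line treats interaction without memory. Kumar, Neelima, Reisinger and Stockinger \cite{KNRS} assume, besides continuity and coercivity, only a joint monotonicity condition on $f$ and $\sigma$. They obtain well-posedness and, given moments of order greater than four, the mean-square rate $\varepsilon_N$ at each fixed time.

The second line treats memory without interaction. Von Renesse and Scheutzow \cite{RS} proved well-posedness under joint monotonicity in the supremum norm. Their tool is a stochastic Gronwall lemma, which was extended in \cite{MS} and given sharp constants by Geiss \cite{G}.

To combine the two lines, we consider the condition
\begin{align}\label{mono}
&2\langle\phi(0)-\psi(0),f(\phi,\mu)-f(\psi,\nu)\rangle+\gamma|\sigma(\phi,\mu)-\sigma(\psi,\nu)|^2\nonumber\\
&\qquad\le L\|\phi-\psi\|_C^2+L_0\big(|\phi(0)-\psi(0)|^2+\W_2^2(\mu,\nu)\big).
\end{align}
The hypotheses of \cite{CLY} imply \eqref{mono} for every $\gamma$, whereas \cite{KNRS} and \cite{RS} both work with $\gamma=1$.

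At $\gamma=1$ the two methods do not fit together. The stochastic Gronwall lemma controls the moments of order less than two of the distance between two solutions, and no more; see \cite[Remark 5.3]{RS} and \cite[Theorem 3.8]{G}. The term $\W_2^2$ requires exactly the second moment. We show that this obstruction is real and compute its size.

The mechanism is as follows. Under \eqref{mono}, the squared error of a particle can behave like a very fast martingale. Its rare large excursions leave its mean unchanged, but they are stored by the memory and then act as a source. The interaction passes the resulting mean to all other particles, and the cycle repeats. Starting from an error of size $\varepsilon$, this produces exponential growth at the rate $L\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Only the law of $X(t)$ in $\R^d$ enters \eqref{mv}, so the loss is different from the slow approximation of laws on path space studied in \cite{HY}.

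Our contributions are listed below. Throughout, the coefficients are continuous and bounded on bounded sets, they are coercive of some order $p_0>p>2$, and the initial segment has a $p$th moment. We write
\begin{align}\label{alpha}
\alpha=\alpha(d,p)=\min\Big\{\frac12,\frac2d,1-\frac2p\Big\},\qquad \lambda_N=\frac{\log N}{\log\log N}.
\end{align}
Up to a logarithm, $\varepsilon_N$ is of order $N^{-\alpha}$.
\begin{itemize}
\item Equation \eqref{mv} is well posed for $\gamma\ge1$ (Theorem \ref{T1}). For every $\gamma<1$ uniqueness can fail, even without memory (Theorem \ref{T4}).
\item For $\gamma>1$ the mean-square particle error on $[0,T]$ is $O(\varepsilon_N)$. For $\gamma=1$ it is at most $N^{-\alpha}\exp((\frac{p}{p-2}\alpha LT+o(1))\lambda_N)$ (Theorem \ref{T2}). As in \cite{FG}, one borderline value of $p$ is excluded.
\item For $\gamma=1$ and all $d,p,\tau,L$, there is a single equation with bounded coefficients whose error is at least $N^{-\alpha}\exp((\alpha LT-o(1))\lambda_N)$ at every time $T>0$ (Theorem \ref{T3}). Thus the rate of \cite{CLY,KNRS} fails by more than any power of $\log N$. The two bounds coincide when $p$ can be taken arbitrarily large.
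\end{itemize}
Both bounds use functions of a process and its running maximum of the kind introduced by Az\'ema and Yor \cite{AY}. In the upper bound we let an exponent depend on the size of the error, as in Yudovich's uniqueness proof for the Euler equations \cite{Y}.

Section \ref{S2} collects notation and known results. Section \ref{S3} proves the Gronwall lemma and the well-posedness. Section \ref{S4} gives the upper bounds for the particle error, and Section \ref{S5} gives the lower bound. Section \ref{S6} contains two further examples, and Section \ref{S7} concludes.

\section{Preliminaries}\label{S2}
We work in the setting of \cite{CLY}. Let $\tau>0$, and let $C=C([-\tau,0];\R^d)$ carry the supremum norm $\|\cdot\|_C$. Matrices carry the trace norm $|A|=\sqrt{\operatorname{tr}(A'A)}$, and $\mathcal P_2(\R^d)$ carries the Wasserstein distance $\W_2$. For a real process $Z$ put $Z^*(t)=\sup_{0\le s\le t}Z(s)$. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $N$.

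The probability space is the completed product of two filtered spaces $(\Omega^0,\mathcal F^0,\PP^0)$ and $(\Omega^1,\mathcal F^1,\PP^1)$. The first carries the $d$-dimensional Brownian motion $B^0$. The second carries the $d$-dimensional Brownian motion $B$, the $\mathcal F^1_0$-measurable initial segment $\varsigma$, and independent copies $(\varsigma^k,B^k)_{k\ge1}$ of $(\varsigma,B)$. We set $\Lo(\xi)(\omega^0)=\mathcal L(\xi(\omega^0,\cdot))$. If $X$ is continuous and adapted with locally square integrable supremum, then $\Lo(X(t))$ has a continuous $\mathcal F^0_t$-adapted version \cite[Vol.~II, Lemma 2.5]{CD}, and we always use this version.

\begin{De}
A solution of \eqref{mv} is a continuous adapted process $X$ with $X_0=\varsigma$ and $\E\sup_{t\le T}|X(t)|^2<\infty$ for all $T$, which satisfies the integral form of \eqref{mv} almost surely.
\end{De}
Under Assumption \ref{A2} below, the integrands are locally bounded along each path. Unlike \cite{CLY}, we do not require them to have finite expectations, since no growth bound is imposed on $f$.

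We quote two results. The first is a special case of \cite[Theorems 2.2 and 2.3]{RS}.
\begin{lem}\label{LRS}
Let $f:C\to\R^d$ and $\sigma:C\to\R^{d\times m}$ be continuous and bounded on bounded sets. Suppose that for all $\phi,\psi\in C$,
\begin{align*}
2\langle\phi(0)-\psi(0),f(\phi)-f(\psi)\rangle+|\sigma(\phi)-\sigma(\psi)|^2&\le K\|\phi-\psi\|_C^2,\\
2\langle\phi(0),f(\phi)\rangle+|\sigma(\phi)|^2&\le K(1+\|\phi\|_C^2).
\end{align*}
Then the SFDE with coefficients $f,\sigma$ has a unique global strong solution for every initial segment independent of the driving Brownian motion.
\end{lem}

\begin{lem}[{\cite[Theorem 1]{FG}}]\label{LFG}
Let $p>2$, with $p\ne4$ if $d\le4$ and $p\ne 2d/(d-2)$ if $d>4$. The empirical measure $\mu_N$ of $N$ independent samples from a law $\mu$ on $\R^d$ satisfies $\E\W_2^2(\mu_N,\mu)\le K(\int|x|^p\dd\mu)^{2/p}\varepsilon_N$, where $K$ depends only on $d,p$ and
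$$
\varepsilon_N=N^{-(p-2)/p}+\begin{cases}N^{-1/2},&d<4,\\ N^{-1/2}\log(1+N),&d=4,\\ N^{-2/d},&d>4.\end{cases}
$$
\end{lem}

The last lemma is a form of the Az\'ema-Yor identity \cite{AY}.
\begin{lem}\label{LAY}
Let $Y$ be a positive continuous semimartingale and $S=S(0)\vee Y^*$, where $S(0)\ge Y(0)$ is $\mathcal F_0$-measurable. For $\eta\in(0,1)$ and $R\in(0,\infty]$, the process
$$\Phi=(S\wedge R)^{-\eta}\Big(Y+\frac{\eta}{1-\eta}\,(S\wedge R)\Big)$$
satisfies $\dd\Phi=(S\wedge R)^{-\eta}\dd Y$.
\end{lem}
\begin{proof}
Integration by parts gives one further term, $\eta(S\wedge R)^{-\eta-1}(S\wedge R-Y)\,\dd(S\wedge R)$. It vanishes because $S\wedge R$ increases only when it equals $Y$.
\end{proof}

\section{The well-posedness}\label{S3}
We impose the following assumptions, in which $\gamma>0$ and $p>2$.
\begin{assp}\label{A1}
There are $L,L_0>0$ such that \eqref{mono} holds for all $\phi,\psi\in C$ and $\mu,\nu\in\mathcal P_2(\R^d)$.
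\end{assp}
\begin{assp}\label{A2}
The maps $f$ and $\sigma$ are continuous on $C\times\mathcal P_2(\R^d)$ and bounded on its bounded subsets.
\end{assp}
\begin{assp}\label{A3}
We have $\E\|\varsigma\|_C^p<\infty$, and there are $p_0>p$ and $L_1>0$ such that for all $\phi,\mu$,
$$2\langle\phi(0),f(\phi,\mu)\rangle+(p_0-1)|\sigma(\phi,\mu)|^2\le L_1\big(1+\|\phi\|_C^2+\W_2^2(\mu,\delta_0)\big).$$
\end{assp}
The last inequality is the functional version of the coercivity condition in \cite{KNRS}. Under the hypotheses of \cite{CLY} it holds for every $p_0$.

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold with $\gamma\ge1$. Then \eqref{mv} has a unique solution, and $\E\sup_{-\tau\le t\le T}|X(t)|^p<\infty$ for every $T>0$.
\end{thm}

The proof needs two estimates. The first covers the case where there is room to spare in the exponent. It is a variant of the stochastic Gronwall lemmas in \cite{RS,MS,G}.

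\begin{lem}\label{Lsub}
Let $r>q\ge2$. Let $Z$ be a continuous adapted $\R^d$-valued process on $[-\tau,T]$. Suppose that on $[0,T]$ it is an It\^o process with drift $U$ and diffusion matrix $V$, and that
$$2\langle Z(t),U(t)\rangle+(r-1)|V(t)|^2\le K_0\big(\|Z_t\|_C^2+w(t)^2\big)$$
for a nonnegative progressive process $w$. Then, with $K$ depending only on $r,q,K_0,T$,
$$\E\sup_{-\tau\le s\le t}|Z(s)|^q\le K\Big(\E\|Z_0\|_C^q+\E\int_0^tw(s)^q\dd s\Big),\qquad t\le T.$$
\end{lem}
\begin{proof}
For $\delta>0$ put $Y=(\delta+|Z|^2)^{r/2}$ and $S(0)=(\delta+\|Z_0\|_C^2)^{r/2}$. By It\^o's formula, the drift of $Y$ is at most $KS^{1-2/r}(S^{2/r}+w^2)$. Use Lemma \ref{LAY} with $1-\eta=q/r$ and $R=\infty$. Then $\Phi$ is comparable to $S^{q/r}$, and by Young's inequality its drift is at most
$$K\big(S^{q/r}+S^{(q-2)/r}w^2\big)\le K(\Phi+w^q).$$
Localize, apply Gronwall's inequality and Fatou's lemma, and let $\delta\to0$.
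\end{proof}

The second estimate treats the critical case, where the expectation of the process is fed back into its drift.

\begin{lem}\label{Lcrit}
Let $p>2$ and $L,A,T>0$. Let $Z(t)=\int_0^tD(s)\dd s+M(t)$ be nonnegative, where $M$ is a continuous local martingale with $M(0)=0$. Suppose that $\E Z^*(T)^{p/2}\le A$ and that, for a nonnegative progressive process $h$ and a number $\varepsilon>0$,
$$D(t)\le LZ^*(t)+AZ(t)+h(t),\qquad \E h(t)\le A\,\E Z(t)+\varepsilon,\qquad t\le T.$$
Then
$$\E Z^*(T)\le\varepsilon\exp\Big(\Big(\frac{p}{p-2}LT+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),$$
where $o(1)$ depends only on $\varepsilon,p,L,A,T$ and tends to $0$ as $\varepsilon\to0$. In particular, the right-hand side tends to $0$.
\end{lem}
\begin{proof}
Let $\varepsilon$ be small, and set
$$R=\varepsilon^{-2/(p-2)},\qquad v=\log\frac R\varepsilon=\frac p{p-2}\log\frac1\varepsilon,\qquad\Lambda=\frac v{\log^2v},\qquad\eta=\frac{\log\Lambda}v.$$
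Put $Y=\varepsilon+Z$, $S=Y^*$ and $b=(R/(S\wedge R))^\eta$. Then $1\le b\le e^{\eta v}=\Lambda$. By Lemma \ref{LAY},
$$\Phi=b\Big(Y+\frac\eta{1-\eta}(S\wedge R)\Big)\quad\text{satisfies}\quad\dd\Phi=b\,\dd Z.$$
We have $Z\le bZ\le\Phi\le2\Lambda S$, so $\E\Phi$ is bounded on $[0,T]$. Since $b=1$ on $\{S>R\}$,
\begin{align}\label{bS}
S\le bS\le\Phi/\eta+S\mathbf 1_{\{S>R\}},\qquad \E[S\mathbf 1_{\{S>R\}}]\le R^{1-p/2}\,\E S^{p/2}\le K\varepsilon.
\end{align}
Moreover $\E[bh]\le\Lambda(A\,\E\Phi+\varepsilon)$. Localization and Fatou's lemma therefore give
$$\E\Phi(t)\le K\Lambda\varepsilon+\Big(\frac L\eta+A+A\Lambda\Big)\int_0^t\E\Phi(s)\dd s .$$
By Gronwall's inequality and \eqref{bS},
$$\E Z^*(T)\le K\Lambda\eta^{-1}\varepsilon\exp\big((L/\eta+A+A\Lambda)T\big).$$
Finally $1/\eta\sim v/\log v$, while $\Lambda$ and $\log(\Lambda/\eta)$ are $o(v/\log v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
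Fix $T>0$.

\emph{Step 1: moments.} Suppose that $X$ solves \eqref{mv} with an adapted flow $m_t$ in place of $\Lo(X(t))$, and let $\vartheta$ be a stopping time. Lemma \ref{Lsub}, applied to the stopped process with $r=p_0$ and $q=p$, gives
\begin{align}\label{mom}
\E\sup_{s\le t\wedge\vartheta}|X(s)|^p\le K\Big(1+\E\|\varsigma\|_C^p+\E\int_0^{t\wedge\vartheta}\W_2^p(m_s,\delta_0)\dd s\Big).
\end{align}
If $X$ solves \eqref{mv}, let $\vartheta$ be the first time at which $\W_2(\Lo(X(t)),\delta_0)\ge R$. Then the right-hand side is finite. Since $\vartheta$ depends only on $\omega^0$,
$$\E\big[\W_2^p(\Lo(X(s)),\delta_0)\mathbf 1_{\{s<\vartheta\}}\big]\le\E\big[|X(s)|^p\mathbf 1_{\{s<\vartheta\}}\big].$$
Gronwall's inequality and $R\to\infty$ give the moment bound for every solution.

\emph{Step 2: uniqueness.} For two solutions $X,X'$, let $Z=|X-X'|^2$ and $h=L_0\W_2^2(\Lo(X),\Lo(X'))$. Then $\E h\le L_0\E Z$. By It\^o's formula, \eqref{mono} and Step 1, Lemma \ref{Lcrit} applies with every $\varepsilon>0$. Hence $Z=0$.

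\emph{Step 3: approximation.} Since $\mathcal P_2(\R^d)$ is separable, it has Borel self-maps $\pi_n$ with countable range and $\W_2(\pi_n\mu,\mu)\le1/n$. Put $t_n=\lfloor nt\rfloor/n$. Let $X^n$ solve \eqref{mv} with $\Lo(X(t))$ replaced by
$$m^n_t=\pi_n\Lo(X^n(t_n)).$$
It is constructed successively on the intervals $[j/n,(j+1)/n]$. On such an interval $m^n$ is constant, countably valued and $\mathcal F_{j/n}$-measurable. We apply Lemma \ref{LRS} to each possible value and patch the solutions together. Estimate \eqref{mom} keeps the $p$th moments finite at each stage. Together with Gronwall's inequality it gives
$$\sup_n\E\sup_{t\le T}|X^n(t)|^p<\infty.$$

Stop $X^n$ at the first time $s\ge t_n$ at which $\|X^n_s\|_C+\W_2(m^n_s,\delta_0)\ge R$. This happens by time $t$ with probability at most $KR^{-p}$. Assumption \ref{A2} and H\"older's inequality then yield
$$\E|X^n(t)-X^n(t_n)|^2\le K_R/n+KR^{2-p},\qquad t\le T.$$
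Letting $n\to\infty$ and then $R\to\infty$, we obtain $\delta_n:=\sup_{t\le T}\E\W_2^2(m^n_t,\Lo(X^n(t)))\to0$.

\emph{Step 4: convergence.} For $Z=|X^n-X^l|^2$ and $h=L_0\W_2^2(m^n,m^l)$ we have $\E h\le3L_0(\E Z+\delta_n+\delta_l)$. By Lemma \ref{Lcrit}, $(X^n)$ is Cauchy in $L^2(\Omega;C([-\tau,T];\R^d))$. Call the limit $X$. Along a subsequence, both $\sup_t|X^n-X|$ and $\E^1\sup_t|X^n-X|^2$ tend to zero almost surely. So $X^n_t\to X_t$ and $m^n_t\to\Lo(X(t))$ uniformly on $[0,T]$. By Assumption \ref{A2} and bounded convergence, the coefficients converge almost surely in $L^2([0,T])$. Thus the integrals converge in probability, and $X$ solves \eqref{mv} on $[0,T]$. By uniqueness, these solutions are consistent as $T$ varies.
\end{proof}

\section{Conditional propagation of chaos}\label{S4}
In this section Assumptions \ref{A1}--\ref{A3} hold with $\gamma\ge1$. Let $\bar X^k$ solve \eqref{mv} with $(\varsigma^k,B^k)$ in place of $(\varsigma,B)$. Given $\omega^0$, the processes $\bar X^k$ are independent and identically distributed; compare \cite[Vol.~II, Proposition 2.11]{CD}. Write $\bar\mu_t=\Lo(\bar X^k(t))$. The particle system is
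\begin{align}\label{ps}
\dd X^{k,N}(t)=f(X^{k,N}_t,\mu^N_t)\dd t+g(X^{k,N}_t,\mu^N_t)\dd B^k_t+g^0(X^{k,N}_t,\mu^N_t)\dd B^0_t,
\end{align}
with $X^{k,N}_0=\varsigma^k$ for $1\le k\le N$ and $\mu^N_t=\frac1N\sum_k\delta_{X^{k,N}(t)}$.

Summing Assumptions \ref{A1} and \ref{A3} over $k$ shows that Lemma \ref{LRS} applies in $\R^{dN}$. So \eqref{ps} has a unique strong solution, and the pairs $(X^{k,N},\bar X^k)$ are exchangeable. Apply \eqref{mom} to each particle, stopped when $\W_2(\mu^N_t,\delta_0)$ reaches $R$, and use $\W_2^p(\mu^N_t,\delta_0)\le\frac1N\sum_k|X^{k,N}(t)|^p$. Gronwall's inequality then gives
\begin{align}\label{pmom}
\sup_{N}\max_{k\le N}\E\sup_{t\le T}|X^{k,N}(t)|^p<\infty.
\end{align}
We measure the error by
$$\mathcal E_N(T)=\max_{k\le N}\E\sup_{t\le T}|X^{k,N}(t)-\bar X^k(t)|^2+\sup_{t\le T}\E\W_2^2(\mu^N_t,\bar\mu_t).$$

\begin{thm}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold, with $p$ as in Lemma \ref{LFG}, and let $T>0$.
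\begin{itemize}
\item[(i)] If $\gamma>1$, then $\mathcal E_N(T)\le K\varepsilon_N$.
\item[(ii)] If $\gamma=1$, then, with $\alpha$ and $\lambda_N$ from \eqref{alpha},
$$\mathcal E_N(T)\le N^{-\alpha}\exp\Big(\Big(\frac p{p-2}\,\alpha LT+o(1)\Big)\lambda_N\Big),\qquad N\to\infty.$$
\end{itemize}
If Assumption \ref{A3} holds for every $p$, then (ii) holds with $\alpha=\min\{1/2,2/d\}$ and without the factor $p/(p-2)$.
\end{thm}
\begin{proof}
Let $Z=|X^{1,N}-\bar X^1|^2$ and $\nu^N_t=\frac1N\sum_k\delta_{\bar X^k(t)}$. Applying Lemma \ref{LFG} for fixed $\omega^0$, and then Jensen's inequality and Theorem \ref{T1}, gives $\E\W_2^2(\nu^N_t,\bar\mu_t)\le K\varepsilon_N$. By exchangeability,
\begin{align}\label{feed}
\E\W_2^2(\mu^N_t,\bar\mu_t)\le2\E Z(t)+K\varepsilon_N .
\end{align}
It therefore suffices to bound $\E Z^*(T)$.

For (i), apply Lemma \ref{Lsub} to $X^{1,N}-\bar X^1$ with $r=1+\gamma$, $q=2$ and $w=\W_2(\mu^N,\bar\mu)$. With \eqref{feed} this gives $\E Z^*(t)\le K\int_0^t\E Z^*(s)\dd s+K\varepsilon_N$, and Gronwall's inequality applies.

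For (ii), It\^o's formula and \eqref{mono} show that the drift of $Z$ is at most $LZ^*+L_0Z+L_0\W_2^2(\mu^N,\bar\mu)$. By \eqref{pmom}, \eqref{feed} and Theorem \ref{T1}, Lemma \ref{Lcrit} applies with $\varepsilon=K\varepsilon_N$. Since $\log(1/\varepsilon)=\alpha\log N+O(\log\log N)$, the bound follows.

The last assertion follows by taking $p$ arbitrarily large.
\end{proof}

\begin{remark}
The loss in (ii) comes from memory and interaction together. Without the term $L\|\phi-\psi\|_C^2$, the ordinary Gronwall inequality gives $\sup_{t\le T}\E Z(t)\le K\varepsilon_N$, as in \cite{KNRS}. If instead the feedback in Lemma \ref{Lcrit} is removed, so that $\E h\le\varepsilon$, its proof with $\eta=v^{-1/2}$ gives the much smaller factor $\exp(K\sqrt{\log(1/\varepsilon)})$.
\end{remark}

\section{The lower bound}\label{S5}
We now show that the loss in Theorem \ref{T2}(ii) occurs. The value $p=\infty$ will mean that $\varsigma$ is bounded and that Assumption \ref{A3} holds for all finite exponents. In that case $\alpha=\min\{1/2,2/d\}$.

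\begin{thm}\label{T3}
Let $d\ge1$, $p\in(2,\infty]$ and $\tau,L>0$. There are bounded continuous coefficients $f,g$, with $g^0=0$, and an initial segment $\varsigma$ with the following properties. Assumptions \ref{A1}--\ref{A3} hold with $\gamma=1$, the given $L$ and $p$, and $L_0=2$. For every $T>0$, both
$$\E|X^{1,N}(T)-\bar X^1(T)|^2\quad\text{and}\quad\E\W_2^2(\mu^N_T,\bar\mu_T)$$
are at least $N^{-\alpha}\exp((\alpha LT-o(1))\lambda_N)$ as $N\to\infty$. If $p=\infty$, both are equal to $N^{-\alpha}\exp((\alpha LT+o(1))\lambda_N)$.
\end{thm}

The construction starts from a pair of scalar coefficients. They satisfy the monotonicity condition, although the volatility relative to $|x|$ is unbounded near the origin. For $x\ne0$ let
$$\ell(x)=\log^+(1/|x|),\qquad \xi(x)=x\ell(x),\qquad F(x)=-\tfrac12x\ell(x)^2,$$
and put $\xi(0)=F(0)=0$. Both $\xi$ and $F$ are continuous and vanish for $|x|\ge1$.

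\begin{lem}\label{Lpair}
For all $x,y\in\R$ we have $2xF(x)+\xi(x)^2=0$ and
$$2(x-y)(F(x)-F(y))+(\xi(x)-\xi(y))^2\le(x-y)^2.$$
\end{lem}
\begin{proof}
The identity is immediate, and it gives the inequality when $xy=0$. Otherwise the left-hand side equals $xy(\ell(x)-\ell(y))^2$. This is nonpositive if $xy<0$. If $xy>0$, it is at most $xy\log^2(x/y)$, which is at most $(x-y)^2$ because the geometric mean does not exceed the logarithmic mean.
\end{proof}

We next choose the initial law $\nu=\frac12\delta_0+\frac12\nu_1$. If $p=\infty$, let $\nu_1$ be uniform on $[2,3]^d$. If $p<\infty$, let $\nu_1$ be the equal mixture of this uniform law and the law of $\zeta e_1$, where $e_1$ is the first unit vector and
$$\PP(\zeta>r)=(2/r)^p(\log2/\log r)^2,\qquad r\ge2.$$
Then $\E\zeta^p<\infty$. Let $\varsigma$ be a constant path whose value has law $\nu$.

Writing $\phi_1$ for the first coordinate of $\phi$, define
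\begin{align}\label{coef}
\begin{aligned}
H(\phi,\mu)&=\min\Big\{\big(L\|\phi_1\|_C^2+\W_2^2(\mu,\nu)\big)^{1/2},\ (1-|\phi_1(0)|)^+\Big\},\\
f(\phi,\mu)&=F(\phi_1(0))\,e_1,\qquad g(\phi,\mu)=\big(\xi(\phi_1(0))^2+H(\phi,\mu)^2\big)^{1/2}e_1e_1'.
\end{aligned}
\end{align}
These coefficients are bounded and continuous, so the coercivity condition holds for every $p_0$. Let $\Delta$ denote the increment between $(\phi,\mu)$ and $(\psi,\mu')$. The triangle inequality in $\R^2$ gives $|\Delta g|^2\le|\Delta\xi|^2+|\Delta H|^2$ and
$$|\Delta H|^2\le L\|\phi-\psi\|_C^2+\W_2^2(\mu,\mu')+|\phi(0)-\psi(0)|^2.$$
By Lemma \ref{Lpair}, Assumption \ref{A1} holds with $\gamma=1$ and $L_0=2$.

The constant process solves \eqref{mv}, so $\bar X^k(t)=\varsigma^k(0)$ and $\bar\mu_t=\nu$. In \eqref{ps} the coefficients vanish wherever the first coordinate has modulus at least $1$. Hence the particles drawn from $\nu_1$ never move.

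Let $I$ be the set of indices of the particles that start at $0$. For $k\in I$ we have $X^{k,N}=x_ke_1$ with $|x_k|\le1$. Put $z_k=x_k^2$ and $H_k(t)=H(X^{k,N}_t,\mu^N_t)$. By Lemma \ref{Lpair},
\begin{align}\label{dz}
\dd z_k=H_k^2\,\dd t+\dd M_k,\qquad\dd\langle M_k\rangle=4z_k\big(\xi(x_k)^2+H_k^2\big)\dd t\le Kz_k\,\dd t,
\end{align}
where the martingales $M_k$ are orthogonal.

For the rest of this section a bar denotes the operation $\frac1N\sum_{k\in I}$, and $w(t)=\W_2(\mu^N_t,\nu)$. The distance from $x_ke_1$ to the support of $\nu$ is $|x_k|$. Together with exchangeability, this gives
\begin{align}\label{wz}
w^2\ge\bar z,\qquad\E|X^{1,N}(T)-\bar X^1(T)|^2=\E\bar z(T).
\end{align}
So it suffices to bound $\bar z(T)$ from below with high probability. Fix $T>0$ and $\delta\in(0,1/4)$, and set
$$u=\alpha\log N,\qquad\iota=e^{-u}u^{-5}.$$

\begin{lem}\label{Lgood}
The event $\mathcal G_N$ on which the following three statements hold has probability tending to $1$:
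\begin{itemize}
\item[(a)] $|I|\ge N/3$;
\item[(b)] $w(t)^2\ge u\iota$ for all $t\le T$;
\item[(c)] at least $N/4$ indices $k\in I$ satisfy $z_k^*(T)\le e^{-(1-\delta)u}$.
\end{itemize}
\end{lem}
\begin{proof}
Statement (a) follows from the law of large numbers. For (b), note that $u\iota=N^{-\alpha}u^{-4}$. We distinguish three cases according to which term attains the minimum in \eqref{alpha}.

Suppose $\alpha=1/2$. Both $\mu^N_t$ and $\nu$ are carried by the union of the half-spaces where the first coordinate is at most $1$ or at least $2$. They give the first half-space the masses $|I|/N$ and $1/2$. Thus $w(t)^2\ge\big||I|/N-1/2\big|$ for all $t$, and the central limit theorem gives (b).

Suppose $\alpha=2/d$. Any $N$ balls of radius $cN^{-1/d}$, with $c$ small, cover at most half of $[2,3]^d$. Hence $w(t)^2\ge c^2N^{-2/d}/8$ for every configuration of the particles.

Suppose $\alpha=1-2/p$. With probability $1-O(\log^{-2}N)$, no particle has first coordinate above $N^{1/p}$, initially and hence at all times. On this event,
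$$w(t)^2\ge\tfrac14N^{2/p}\,\PP(\zeta>2N^{1/p})\ge cN^{-\alpha}\log^{-2}N.$$

For (c), use Theorem \ref{T2} with finite exponents increasing to $p$. It gives $\E[z_1^*(T)\mathbf 1_{\{1\in I\}}]\le e^{-u+o(u)}$. The expected fraction of particles violating the bound in (c) is therefore at most $e^{-\delta u+o(u)}$. Markov's inequality and (a) finish the proof.
\end{proof}

The next lemma is the main step. Define
$$R=e^{-\delta u},\qquad\eta=\frac{\log u}{(1-2\delta)u},\qquad\rho=\frac{(1-2\delta)L}{\eta}=(1-2\delta)^2L\,\frac u{\log u},$$
and put $y_k=\iota+z_k$ for $k\in I$.

\begin{lem}\label{Lgrow}
Let $0\le t_0<t_1\le T$ with $t_1-t_0\le\tau$. With probability tending to $1$,
$$\bar y(t_1)\ge c\,u^{-4}e^{\rho(t_1-t_0)}\,\bar y(t_0).$$
\end{lem}
\begin{proof}
Throughout, $N$ is large and $t\in[t_0,t_1]$.

\emph{Step 1: the Lyapunov function.} Set
$$\beta=\frac{2\rho}{\delta^2u^2},\qquad a=\frac{\eta+\beta}{1-\eta}.$$
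Then $\rho=o(u)$, $\beta u\to0$ and $a\sim\eta$. For $k\in I$ let
$$S_k(t)=\max_{t_0\le s\le t}y_k(s),\qquad b_k=(R/S_k)^\eta,\qquad\vartheta_k=\inf\{t\ge t_0:y_k(t)\ge R\}.$$
Define
$$
\Psi_k=\begin{cases}b_k\big(aS_k+y_k(y_k/S_k)^\beta\big),&t<\vartheta_k,\\ (1+a)y_k,&t\ge\vartheta_k.\end{cases}
$$
This process is continuous, since $y_k=S_k=R$ at $\vartheta_k$ when $\vartheta_k>t_0$. For $t<\vartheta_k$ we have $\iota\le y_k\le S_k\le R$. Using $\delta<1/4$ and $\beta\log(1/\iota)\to0$, we get
\begin{align}\label{bb}
1\le b_k\le u^2,\qquad1-\delta\le(y_k/S_k)^\beta\le1 .
\end{align}
In particular, $\Psi_k\ge y_k/2$ at all times.

By the choice of $a$, the derivative of $S^{-\eta}(aS+y^{1+\beta}S^{-\beta})$ in $S$ vanishes at $y=S$. So It\^o's formula for $\Psi_k$ has no $\dd S_k$ term. By \eqref{dz}, the drift $D_k$ of $\Psi_k$ satisfies
\begin{align}\label{Dk}
D_k\ge b_k(y_k/S_k)^\beta\Big(H_k^2+2\beta\,\frac{z_k\xi(x_k)^2}{y_k}\Big),\qquad t<\vartheta_k,
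\end{align}
and $D_k\ge0$ for $t\ge\vartheta_k$. The martingale part of $\Psi_k$ is an integral against $M_k$, with integrand bounded by $2u^2$.

\emph{Step 2: the drift on $\mathcal G_N$.} Let $t<\vartheta_k$. Then $z_k\le R$, so $\xi(x_k)^2\ge(\delta u/2)^2z_k$. By the choice of $\beta$,
\begin{align}\label{speed}
2\beta\,\frac{z_k\xi(x_k)^2}{y_k}\ge\rho\,\frac{z_k^2}{y_k}\ge\rho(y_k-2\iota).
\end{align}
Since $t-t_0\le\tau$, the segment of $x_k$ at time $t$ has squared norm at least $S_k-\iota$. Also $|x_k|\le1/2$ and $LS_k\le1/8$. So \eqref{coef} gives
$$H_k^2\ge L(S_k-\iota)+\min\{w^2,1/8\}.$$
By \eqref{wz}, Lemma \ref{Lgood}(b) and $\bar z\le1$, the last term is at least $(\bar z+u\iota)/16$. As $\bar y\le\bar z+\iota$ and $\rho=o(u)$, it follows that
\begin{align}\label{Hk}
H_k^2\ge LS_k+\bar y/16+2\rho\iota .
\end{align}
Insert \eqref{speed} and \eqref{Hk} into \eqref{Dk}. Using \eqref{bb} and $\rho a\le(1-\delta)L$, we obtain
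$$D_k\ge b_k(y_k/S_k)^\beta\big(LS_k+\rho y_k+\bar y/16\big)\ge\rho\Psi_k+b_k\bar y/32,\qquad t<\vartheta_k.$$
For $t\ge\vartheta_k$ we simply have $D_k\ge0\ge\rho\Psi_k-2\rho y_k$.

Each index in Lemma \ref{Lgood}(c) has $S_k\le2e^{-(1-\delta)u}<R$. Hence it has $\vartheta_k>t_1$ and $b_k\ge2^{-\eta}e^{\eta(1-2\delta)u}\ge u/2$. Summing over $k$, we conclude that on $\mathcal G_N$,
\begin{align}\label{drift}
\bar D\ge\rho\bar\Psi+\Big(\frac u{256}-2\rho\Big)\bar y\ge\rho\bar\Psi .
\end{align}

\emph{Step 3: the fluctuations.} On the $\mathcal F_0$-measurable event $\{|I|\ge N/3\}$ we have $2\bar\Psi\ge\bar y\ge\iota/3$. By \eqref{dz}, orthogonality and $\alpha\le1/2$,
$$\frac{\dd\langle\bar\Psi\rangle}{\bar\Psi^2}+\frac{\dd\langle\bar y\rangle}{\bar y^2}\le\frac{Ku^4\bar z}{N\bar y^2}\,\dd t\le\frac{Ku^4}{N\iota}\,\dd t\le Ku^9N^{-1/2}\,\dd t .$$
By Doob's inequality, with probability tending to $1$, the martingale parts and the It\^o corrections of $\log\bar\Psi$ and $\log\bar y$ are all bounded by $1$ on $[t_0,t_1]$. From now on we work on the intersection of this event with $\mathcal G_N$. There \eqref{drift} gives
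\begin{align}\label{Psilow}
\bar\Psi(t)\ge c\,e^{\rho(t-t_0)}\bar\Psi(t_0)\ge c\,e^{\rho(t-t_0)}\bar y(t_0).
\end{align}

\emph{Step 4: from $\bar\Psi$ back to $\bar y$.} Let $Q=\frac1N\sum_{k\in I}H_k^2$ be the drift of $\bar y$. By Step 3,
$$\log\bar y(t_1)-\log\bar y(t)\ge\int_t^{t_1}\frac{Q}{\bar y}\,\dd s-K .$$
This has two consequences. First, $\bar y(t)\le K\bar y(t_1)$ for all $t\in[t_0,t_1]$. Second, $\int_{t_0}^{t_1}Q/\bar y\,\dd s\le Ku$, because $\iota/3\le\bar y\le2$.

By \eqref{bb} and \eqref{Hk}, $\Psi_k\le2u^2H_k^2/L$ before $\vartheta_k$. Afterwards $\Psi_k\le2y_k$. Therefore
$$\int_{t_0}^{t_1}\bar\Psi\,\dd s\le Ku^2\int_{t_0}^{t_1}(Q+\bar y)\,\dd s\le Ku^3\bar y(t_1).$$
By \eqref{Psilow} and $1\le\rho\le u$, the left-hand side is at least $cu^{-1}e^{\rho(t_1-t_0)}\bar y(t_0)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The assumptions were checked after \eqref{coef}. Divide $[0,T]$ into $m=\lceil T/\tau\rceil$ equal intervals and apply Lemma \ref{Lgrow} to each. With probability tending to $1$,
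$$\bar z(T)\ge\bar y(T)-\iota\ge\big(cu^{-4m}e^{\rho T}-1\big)\iota=N^{-\alpha}\exp\Big(\big((1-2\delta)^2\alpha LT+o(1)\big)\lambda_N\Big).$$
Take expectations, use \eqref{wz}, and let $\delta\to0$. For $p=\infty$, the reverse inequality is the last assertion of Theorem \ref{T2}.
\end{proof}

\section{Examples}\label{S6}
The first example shows that the critical weight arises for polynomial coefficients.

\begin{expl}
Consider the scalar equation
$$\dd X(t)=\Big(-\frac23X(t)^3+\max_{-\tau\le\theta\le0}X(t+\theta)+\E^1X(t)\Big)\dd t+X(t)^2\dd B_t+X(t-\tau)\dd B^0_t .$$
We have
$$-\frac43(x-y)(x^3-y^3)+\gamma(x^2-y^2)^2=-\frac13(x-y)^4+(\gamma-1)(x^2-y^2)^2.$$
Hence Assumption \ref{A1} holds with $\gamma=1$, $L=3$ and $L_0=1$. It fails for every $\gamma>1$, as is seen from constant paths with $y=x+1\to\infty$. The coercivity condition holds with $p_0=7/3$. So Theorems \ref{T1} and \ref{T2}(ii) apply whenever $\E\|\varsigma\|_C^p<\infty$ for some $p\in(2,7/3)$.
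\end{expl}

The second example shows that the weight cannot be lowered. Non-uniqueness for McKean-Vlasov equations goes back to Scheutzow \cite{S}. Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} recently constructed a nonzero solution alongside the zero solution for H\"older diffusion coefficients. The next result is of the same kind, and its point is that $\gamma$ may be arbitrarily close to $1$.

\begin{thm}\label{T4}
Let $\gamma\in(0,1)$, $d=1$, $\varsigma=0$, $g^0=0$ and, with $x=\phi(0)$,
$$f(\phi,\mu)=\gamma F(x),\qquad g(\phi,\mu)=\Big(\xi(x)^2+\min\big\{\W_2(\mu,\delta_0),(1-|x|)^+\big\}^2\Big)^{1/2}.$$
Then Assumptions \ref{A1}--\ref{A3} hold with this $\gamma$ and all $L>0$, $p>2$. Equation \eqref{mv} has the solution $X=0$ and also a solution with $\E X(t)^2>0$ for all $t>0$.
\end{thm}
\begin{proof}
The assumptions follow from Lemma \ref{Lpair} as in Section \ref{S5}, and $X=0$ is clearly a solution.

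\emph{Step 1: the frozen equation.} For continuous $m:[0,\infty)\to[0,1]$, consider
$$\dd x=\gamma F(x)\dd t+\big(\xi(x)^2+H^2\big)^{1/2}\dd B_t,\qquad H=\min\{\sqrt{m(t)},(1-|x|)^+\},\qquad x(0)=0.$$
The coefficients are bounded and continuous, so a weak solution exists. It stays in $[-1,1]$.

Let $x,x'$ be solutions for $m,m'$ driven by the same Brownian motion, and suppose $|\sqrt m-\sqrt{m'}|\le\delta\le1$ on $[0,T]$, where $\delta>0$. The function $F$ is one-sided Lipschitz by Lemma \ref{Lpair}, and $\xi$ is $3/4$-H\"older. So the drift of $((x-x')^2+\delta^2)^{1/2}$ is at most
$$|x-x'|+K\delta^2\,\frac{|x-x'|^{3/2}+\delta^2}{((x-x')^2+\delta^2)^{3/2}}\le|x-x'|+K\delta^{1/2}.$$
Thus $\sup_{t\le T}\E|x(t)-x'(t)|\le K\delta^{1/2}$. This gives pathwise uniqueness, and hence a strong solution by the Yamada-Watanabe theorem. It also shows that the map $\Gamma m(t)=\E x(t)^2$ is continuous for locally uniform convergence. By It\^o's formula,
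$$(\Gamma m)'=(1-\gamma)\E\xi(x)^2+\E H^2\in[0,2].$$

\emph{Step 2: amplification.} Fix $r\in(\frac{1+\gamma}2,1)$ and put $\kappa=(1-r)/4$. We claim that there is $K_1$ such that for all large $u$ and all $t_0\ge0$,
\begin{align}\label{amp}
m\ge e^{-u}\text{ on }[t_0,\infty)\quad\Longrightarrow\quad\Gamma m(t_0+K_1/u)\ge e^{-(1-\kappa)u}.
\end{align}
Let $a=e^{-u}u^{-2}$ and $\Phi(x)=(x^2+a)^r$. Since $\Phi''\ge2r(2r-1)(x^2+a)^{r-1}$, the drift of $\Phi(x(t))$ is at least
$$r(2r-1-\gamma)(x^2+a)^{r-1}\big(\xi(x)^2+H^2\big)\ge0.$$
If $t\ge t_0$ and $|x|\le e^{-\kappa u}$, then $\xi(x)^2+H^2\ge\kappa^2u^2(x^2+a)$. If $|x|>e^{-\kappa u}$, then $\Phi(x)\le2e^{2\kappa u}x^2$. Hence $n(t)=\E\Phi(x(t))$ satisfies
$$n'\ge c_1u^2\big(n-2e^{2\kappa u}\Gamma m\big)\quad\text{on }[t_0,\infty),\qquad c_1=r(2r-1-\gamma)\kappa^2 .$$

Take $K_1=4/c_1$ and suppose that the conclusion of \eqref{amp} fails. As $\Gamma m$ is nondecreasing and $1-3\kappa>r$, on $[t_0,t_0+K_1/u]$ we have
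$$2e^{2\kappa u}\Gamma m\le2e^{-(1-3\kappa)u}\le a^r/2\le n/2.$$
Then $n(t_0+K_1/u)\ge a^re^{2u}>2$. This is impossible, because $\Phi\le2$ on $[-1,1]$.

\emph{Step 3: a fixed point.} For large $u_0$, put $u_j=u_0(1-\kappa)^{-j}$ and
$$s_j=\sum_{i>j}\frac{K_1}{u_i}=\frac{K_1(1-\kappa)}{\kappa u_j}.$$
Let $\mathcal K$ be the set of nondecreasing $2$-Lipschitz maps $m:[0,\infty)\to[0,1]$ with $m(0)=0$ and $m(s_j)\ge e^{-u_j}$ for all $j\ge0$. It is convex and compact for locally uniform convergence, and it contains $t\mapsto t\wedge1$. Applying \eqref{amp} with $u=u_{j+1}$ and $t_0=s_{j+1}$ shows that $\Gamma\mathcal K\subset\mathcal K$. By the Schauder-Tychonoff theorem, $\Gamma$ has a fixed point $m\in\mathcal K$.

The corresponding process solves \eqref{mv}, since $\W_2^2(\mathcal L(x(t)),\delta_0)=\Gamma m(t)=m(t)$. As $s_j\to0$, we have $m(t)>0$ for all $t>0$.
\end{proof}

\section{Conclusions}\label{S7}
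Under Assumptions \ref{A2} and \ref{A3}, the Lipschitz condition on the diffusion in \cite{CLY} can be replaced by the joint monotonicity condition \eqref{mono}. Well-posedness holds throughout this class exactly when $\gamma\ge1$, and the mean-square rate $\varepsilon_N$ holds throughout it exactly when $\gamma>1$.

At $\gamma=1$, the worst-case loss is $\exp(\Theta(\log N/\log\log N))$ in every dimension and for every moment exponent $p$ allowed in Lemma \ref{LFG}. When all moments are available, the constant in the exponent is exactly $\alpha LT$. For finite $p$ we have only shown that it lies between $\alpha LT$ and $\frac p{p-2}\alpha LT$.

\begin{thebibliography}{99}
\bibitem{AY} J. Az\'ema, M. Yor, Une solution simple au probl\`eme de Skorokhod, S\'eminaire de Probabilit\'es XIII, Lecture Notes in Math. 721, Springer, 1979, 90--115.
\bibitem{BRW} J. Bao, P. Ren, F.-Y. Wang, Bismut formula for Lions derivative of distribution-path dependent SDEs, arXiv:2004.14629.
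\bibitem{BNP} M. Bergerhausen, P. Nikolaev, D. J. Pr\"omel, Non-uniqueness for McKean-Vlasov SDEs with H\"older diffusion coefficients, arXiv:2610.15017.
\bibitem{CD} R. Carmona, F. Delarue, Probabilistic Theory of Mean Field Games with Applications I--II, Springer, 2018.
\bibitem{CLY} X. Chen, X. Li, C. Yuan, Propagation of chaos and Razumikhin theorem for the nonlinear McKean-Vlasov SFDEs with common noise, arXiv:2502.10782.
\bibitem{FG} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015), 707--738.
\bibitem{G} S. Geiss, Sharp convex generalizations of stochastic Gronwall inequalities, arXiv:2112.05047.
\bibitem{HY} X. He, F. Yuan, Sharp functional quantization and empirical Wasserstein rates for It\^o processes, arXiv:2608.07879.
\bibitem{HRW} X. Huang, M. R\"ockner, F.-Y. Wang, Nonlinear Fokker-Planck equations for probability measures on path space and path-distribution dependent SDEs, arXiv:1709.00556.
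\bibitem{KNRS} C. Kumar, Neelima, C. Reisinger, W. Stockinger, Well-posedness and tamed schemes for McKean-Vlasov equations with common noise, Ann. Appl. Probab. 32 (2022); arXiv:2006.00463.
\bibitem{MS} S. Mehri, M. Scheutzow, A stochastic Gronwall lemma and well-posedness of path-dependent SDEs driven by martingale noise, ALEA Lat. Am. J. Probab. Math. Stat. 18 (2021), 193--209.
\bibitem{RS} M.-K. von Renesse, M. Scheutzow, Existence and uniqueness of solutions of stochastic functional differential equations, Random Oper. Stoch. Equ. 18 (2010), 267--284; arXiv:0812.1726.
\bibitem{S} M. Scheutzow, Uniqueness and non-uniqueness of solutions of Vlasov-McKean equations, J. Austral. Math. Soc. Ser. A 43 (1987), 246--256.
\bibitem{Y} V. I. Yudovich, Non-stationary flow of an ideal incompressible liquid, USSR Comput. Math. Math. Phys. 3 (1963), 1407--1456.
\end{thebibliography}
\end{document}
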